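# The Satisfiability Threshold of Partial Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial label learning (PLL), each training instance comes with a set of candidate labels that contains the gold one. Recent work reads these sets as logical clauses and trains a classifier to satisfy them through a SAT loss. We determine when satisfying the clauses amounts to learning. For linear classifiers with $C\to\infty$ balanced classes, Gaussian inputs in dimension $d\ge C\ln C$, and ambiguity degree $\gamma$, there is a sharp threshold at

$$N^*=\frac{dC\,\ln\ln C}{2\ln(1/\gamma)}$$

examples. Below it, even candidate sets unrelated to the inputs can all be satisfied, and every learner has vanishing accuracy under uniform label flipping. Above it, *every* linear classifier with vanishing SAT loss has vanishing error, for *every* instance-dependent annotator. Statistical query algorithms miss this threshold by a factor $C/\mathrm{polylog}\,C$, whatever loss they use.

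## 1 Introduction

An annotator who cannot name the species in a photograph can often rule out most of the alternatives. *Partial label learning* (Cour et al., 2011) trains a classifier from the candidates that remain. Its difficulty is usually measured by the *ambiguity degree* $\gamma$, the largest probability that a given wrong label is a candidate.

The paper *Enhancing Deep Partial Label Learning via Casting it to a Satisfiability Problem* (henceforth SAT-PLL) encodes each candidate set as a Boolean formula and minimizes a loss that rewards satisfying it. Its target is the regime of many classes and high ambiguity. The loss helps substantially there, but accuracy still falls steeply: on CIFAR-100, from 70% to 52% as $\gamma$ goes from $0.2$ to $0.3$. The paper also gives a Rademacher bound with a factor $\sqrt{(C-1)\gamma+1}/(1-\gamma)$. An upper bound cannot tell whether failures come from the loss, from the optimizer, or from a lack of information.

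*When does satisfying the candidate sets force a classifier to be right?* We answer this question, with the exact leading constant, for linear classifiers on Gaussian inputs. Our **main contributions** are as follows.

**Methodology.** We treat the training set as one random formula and measure how much freedom a classifier has to satisfy it. Every linear classifier, however large or ill-conditioned its weights, can be described with $(\frac12+o(1))\ln\ln C$ nats per weight, up to vanishing error. Classes that it gets partly right cost only lower-order terms (Proposition 4.3). The usual counting argument charges order $\ln C$ per weight.

**Theory.** Random candidate sets stop being satisfiable at $N^*$ (Theorem 5.1). At the same point, the best achievable accuracy jumps from $0$ to $1$, and minimizing the SAT loss attains the jump (Theorems 5.2 and 5.3). SAT loss minimization is therefore statistically optimal, and uniform flipping is the hardest annotator at each ambiguity degree.

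**Computation.** Efficient statistical query algorithms need sample size $dC^2$, up to logarithmic factors (Theorem 5.5). In the wide range between $N^*$ and this size, the global optimum of the SAT loss is accurate but such algorithms cannot find it.

All proofs are in the appendix.

## 2 Related Work

Cour et al. (2011) introduced the ambiguity degree. Liu & Dietterich (2014) proved that any classifier consistent with the candidate sets generalizes when $\gamma<1$. For linear classifiers at fixed $\gamma$ and fixed error, their bound is $O(dC\ln(dC))$ examples. Consistency and Rademacher bounds for particular losses appear in Cabannes et al. (2020), Feng et al. (2020) and SAT-PLL. These results allow general inputs, but they do not locate a threshold. To our knowledge, even the order $dC\ln\ln C$ is new.

The capacity of a binary linear classifier is $2d$ (Cover, 1965; Gardner, 1988). Cornacchia et al. (2023) compute multiclass learning curves with exact labels. Those constraint systems are convex. Candidate sets introduce disjunctions, which make the worst-case problem NP-hard with three classes (Beygelzimer et al., 2019). Our threshold is closer in spirit to the large-$k$ threshold of random $k$-SAT (Achlioptas & Peres, 2004) and to the predictions of Monasson & Zecchina (1995) for wide committee machines.

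All-or-nothing transitions were proved for sparse regression by Reeves et al. (2019) and for noiseless discrete channels by Niles-Weed & Zadik (2021). Our lower bound uses their conditional second moment strategy. Our main technical contribution is the matching upper bound, which holds over all linear classifiers rather than over the support of a prior.

Fotakis et al. (2021) simulate statistical queries from sufficiently informative coarse labels. Diakonikolas et al. (2025) prove a $d^{\Omega(C)}$ statistical query lower bound for a specially designed annotator. Our computational bound is polynomial, concerns ordinary uniform flipping, and is matched up to logarithmic factors by a simple algorithm.

## 3 Preliminaries

**Classifiers.** Inputs are $x\sim\mathcal N(0,I_d)$ and labels lie in $[C]$. A *linear scoring function* is $f(x)=\mathrm{softmax}(\langle w_j,x\rangle+b_j)_{j\le C}$, with no restriction on the weights. It induces the *linear classifier* $[f](x)=\arg\max_jf^j(x)$, where ties go to the smallest index. A linear classifier is *generic* if $w_1,\dots,w_C$ are affinely independent, and *balanced* if each label has probability $1/C$.

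**Partial label learning.** The gold label is $y=h^*(x)$ for a balanced linear classifier $h^*$. The learner sees i.i.d. examples $\mathcal D=(x_i,s_i)_{i\le N}$ with $y_i\in s_i\subseteq[C]$. The annotator has *ambiguity degree at most $\gamma$* if
$$\Pr(j\in s\mid x)\le\gamma\quad\text{for all }x\text{ and all }j\ne h^*(x).$$
Otherwise $s$ may depend on $x$ arbitrarily. The risk is $\mathcal R^{01}(f)=\Pr([f](x)\ne y)$.

**Two random models.** In the *planted model*, $W$ is a uniformly random $C\times d$ matrix with orthonormal rows (a *frame*), and $h^*(x)=h_W(x)=\arg\max_j\langle w_j,x\rangle$. Each wrong label enters $s$ independently with probability $\gamma$. This is the uniform flipping used in PLL benchmarks. In the *null model*, there is no gold label, and every label enters $s$ with probability $\gamma$, independently of $x$ and of the other labels.

**Loss function.** The loss of SAT-PLL is
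$$\ell^{SAT}(f(x),s)=-\ln\Big(1-\prod_{j\in s}(1-f^j(x))\Big),$$
and $\widehat{\mathcal R}^{SAT}(f)$ is its average over $\mathcal D$.

**Asymptotics.** We fix $\gamma,\varepsilon\in(0,1)$ and let $C\to\infty$ with $d\ge C\ln C$. Implicit constants may depend on $\gamma$ and $\varepsilon$. "With high probability" (w.h.p.) means with probability $1-o(1)$. We write
$$H=\tfrac12dC\ln\ln C,\qquad N^*=H/\ln(1/\gamma),\qquad \|v\|_A=(v^\top Av)^{1/2}.$$

## 4 Methodology

### 4.1 PLL as a random satisfiability problem

A classifier $h$ assigns truth values $X_{ij}=\mathbb 1\{h(x_i)=j\}$, which are automatically mutually exclusive in $j$. The training set therefore becomes the formula
$$\varphi_{\mathcal D}=\bigwedge_{i\le N}\ \bigvee_{j\in s_i}X_{ij}.$$
Let $\hat v(h)$ be the fraction of clauses that $h$ violates. We call $\varphi_{\mathcal D}$ *satisfiable* if $\hat v(h)=0$ for some linear $h$.

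**Lemma 4.1.** *For every $f$, $\widehat{\mathcal R}^{SAT}(f)\ge\ln\frac e{e-1}\cdot\hat v([f])$. The infimum of $\widehat{\mathcal R}^{SAT}$ over linear scoring functions is zero if and only if $\varphi_{\mathcal D}$ is satisfiable.*

**Example 4.2.** The following heuristic explains $N^*$. For a frame, the two largest logits differ by about $1/\sqrt{\ln C}$. Each $w_j$ thus matters up to an angle of that order, which gives about $(\sqrt{\ln C})^{dC}=e^H$ different classifiers. Each one satisfies a null formula with probability $\gamma^N$, and $e^H\gamma^N=1$ at $N=N^*$.

### 4.2 Compressing a linear classifier

The example considers only frames. General weights can be correlated and clustered at many scales, and might offer more freedom. The next result shows that they do not. Call $x$ *typical* if $d/2\le\|x\|^2\le2d$.

**Proposition 4.3 (Compression).** *For every balanced linear $h^*$ there is a distribution $\pi$ over classifiers with the following property. For every generic linear $h$ there are a set $G\subseteq[C]$ and a distribution $\rho$ such that, for independent $\tilde h,\tilde h'\sim\rho$ and Gaussian $x$:*

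1. $\mathrm{KL}(\rho\|\pi)\le(1-|G|/C)H+o(H)$.
2. $\Pr(\tilde h(x)\ne\tilde h'(x))=o(1)$.
3. *For each fixed typical $x$,* $\Pr(\tilde h(x)\ne h(x))\le2\Pr(\tilde h(x)\ne\tilde h'(x))+o(1)$.
4. $\Pr(\tilde h(x)=h^*(x)\notin G)=o(1)$.

*The error terms are uniform in $h$, $h^*$ and $d$.*

Informally, $G$ is the set of classes that $h$ gets at least partly right.

*Proof Sketch.* We add Gaussian noise to the weights, with the largest covariance that rarely changes the prediction. The matrix-tree theorem relates the determinant of this covariance to the determinant of the class centroids. The cost of a class is then $d$ times the logarithm of the uncertainty in its centroid. This uncertainty is about $\sqrt{2\ln C}$ at most, and is far smaller if the class overlaps its gold counterpart.

## 5 Theoretical Analysis

### 5.1 The satisfiability threshold

We first ask how many meaningless candidate sets a linear classifier can fit.

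**Theorem 5.1 (Capacity).** *In the null model:*

*(a) If $N\le(1-\varepsilon)N^*$ and $d\le e^{\sqrt C}$, then w.h.p. $\varphi_{\mathcal D}$ is satisfiable.*

*(b) If $N\ge(1+\varepsilon)N^*$, then w.h.p. every linear classifier violates at least a constant fraction $c(\gamma,\varepsilon)>0$ of the clauses.*

Some upper limit on $d$ is needed in (a), since exponentially many examples would include an empty set. The capacity exceeds the number of parameters by an unbounded factor.

### 5.2 Error bound with the SAT loss

**Theorem 5.2 (All).** *There is a constant $\kappa(\gamma,\varepsilon)$ such that the following holds for every balanced linear $h^*$ and every annotator with ambiguity degree at most $\gamma$. If $N\ge(1+\varepsilon)N^*$, then w.h.p. all linear scoring functions satisfy*
$$\mathcal R^{01}(f)\le\kappa\,\widehat{\mathcal R}^{SAT}(f)+o(1).$$

Since $h^*$ satisfies the formula, Lemma 4.1 shows that the right-hand side can be made $o(1)$.

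*Proof Sketch.* A classifier that misses a fraction $u$ of the classes satisfies their clauses with probability about $\gamma^{uN}$ at most. By Proposition 4.3 it has only $uH$ nats of freedom. Both exponents are linear in $u$, so all constant values of $u$ are excluded at the same sample size.

### 5.3 Optimality

**Theorem 5.3 (Nothing).** *In the planted model with $N\le(1-\varepsilon)N^*$, every learner has expected test accuracy $o(1)$, whatever its running time and hypothesis class.*

**Remark 5.4.** Exact labels have ambiguity degree $0$. Theorem 5.2 therefore shows that any fixed positive multiple of $H$ exact labels suffices, so ambiguity costs an unbounded factor. Still, only $O(\ln\ln C)$ examples per parameter are needed, although each candidate set has about $\gamma C$ labels.

### 5.4 The price of efficiency

A statistical query algorithm with sample size $M$ submits functions $\phi(x,s)\in[0,1]$. It receives $p=\mathbb E\phi$ up to an adversarial error $\max\{1/M,\sqrt{p(1-p)/M}\}$ (Feldman et al., 2017). This is a standard model of gradient training with gradients known up to sampling error, for any loss and architecture.

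**Theorem 5.5 (Gap).** *Consider the planted model with $C^3\le d\le C^{O(1)}$.*

*(a) With sample size $M\le dC^2/\ln^7C$, an algorithm making polynomially many statistical queries can be forced to have expected accuracy $o(1)$.*

*(b) With $N\ge dC^2\ln^2C$ examples, the classifier with weights $\hat w_j=\frac1N\sum_{i:j\in s_i}x_i$ and no biases has error $o(1)$ w.h.p.*

## 6 Conclusions

For many-class linear classifiers on Gaussian inputs, three events coincide: random candidate sets become unsatisfiable, learning becomes possible, and every satisfying classifier becomes accurate. No loss can improve on the SAT loss at leading order, and no change of loss lets an efficient statistical query algorithm approach the threshold.

The results are asymptotic, and their error terms decay very slowly. They are not numerical predictions for current benchmarks, and we report no experiments. Extending them to non-Gaussian inputs and learned features remains open.

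## A Proofs

### A.1 Standard facts

**(F1) Centroids.** Under a standard Gaussian measure, a set $K$ of measure $p$ has centroid $m(K)$ of norm at most $\sqrt{2\ln(1/p)}$. If $K$ is convex, the conditional covariance on $K$ is at most $I$ (Brascamp & Lieb, 1976). By Cauchy–Schwarz, every $K'\subseteq K$ of relative measure at least $\delta$ then has $\|m(K')-m(K)\|\le\delta^{-1/2}$.

**(F2) Rice's formula** (Azaïs & Wschebor, 2009). Let $z(t)$ be a smooth stationary Gaussian path with marginal density $\varrho$, with $z'(t)$ independent of $z(t)$. The expected number of crossings per unit time of a polyhedral subset $F$ of a hyperplane with unit normal $\nu$ is $\mathbb E|\langle\nu,z'\rangle|\int_F\varrho$.

**(F3) Sign patterns** (Warren, 1968). Any $m$ polynomials of degree at most two in $k$ variables have at most $(O(m))^k$ sign patterns.

**(F4) Neighborliness** (Candès & Tao, 2005). There is an absolute constant $c_1>0$ with the following property. Take $N\ge3d$ Gaussian points in $\mathbb R^d$, with $\ln N=o(d)$. Then w.h.p. every subset of size at most $c_1d/\ln(N/d)$ can be strictly separated from the other points by an affine hyperplane.

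**(F5) PAC-Bayes** (Catoni, 2007). Fix a prior $\pi$ and a bounded function $\xi(\tilde h,x,s)$. With probability at least $1-e^{-C}$, all $\rho$ satisfy
$$\frac1N\sum_i\mathbb E_\rho\,\xi(\tilde h,x_i,s_i)\le\ln\mathbb E_\rho\mathbb E_{x,s}e^{\xi}+\frac{\mathrm{KL}(\rho\|\pi)+C}N.$$

**(F6) Concentration and hypercontractivity** (see Ledoux, 2001). A function of a random frame that is $L$-Lipschitz in Frobenius norm deviates from its mean by more than $Lt/\sqrt d$ with probability at most $2e^{-\Omega(t^2)}$. If $g_k$ are the Hermite components of the indicator of a set of Gaussian measure $p$, then $\sum_k\tau^k\|g_k\|_2^2\le p^{2/(1+\tau)}$ for $\tau\in[0,1]$.

### A.2 Proof of Lemma 4.1

Suppose the predicted label is not in $s$ and has score $a$. Then $f^j\le a$ for $j\in s$, and $\sum_{j\in s}f^j\le1-a$. Hence
$$-\sum_{j\in s}\ln(1-f^j)\le\sum_{j\in s}\frac{f^j}{1-f^j}\le1,$$
which gives $\ell^{SAT}\ge-\ln(1-1/e)$. In particular, the loss is bounded away from zero on an unsatisfiable formula.

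Conversely, take a satisfying classifier and replace $b_j$ by $b_j-j\eta$ for small $\eta>0$. The training predictions are unchanged and become strict maxima. Scaling all weights to infinity sends the loss to zero. ∎

A further small perturbation makes any linear classifier generic, with the same training predictions and an arbitrarily small change in risk. Bounds on $\hat v$ and $\mathcal R^{01}$ therefore need only be proved for generic classifiers.

### A.3 The geometric lemma

Let $n=C-1$. Let $\psi(z)=\arg\max_j(\langle u_j,z\rangle+b_j)$ be a generic classifier on $\mathbb R^n$, with $u_C=0$.

**Lemma A.1.** *For each $\delta\in[1/C,1]$ there is a matrix $\Sigma$ with $C^{-6}I\preceq\Sigma\preceq2I$ and the following properties. Let $g\sim\mathcal N(0,I_n)$ and $\zeta,\zeta'\sim\mathcal N(0,\Sigma)$ be independent, and put*
$$p_j=\Pr(\psi(g+\zeta)=j),\qquad B_j=\mathbb E[g\,\mathbb 1\{\psi(g+\zeta)=j\}].$$

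*(a) $\Pr(\psi(g+\zeta)\ne\psi(g+\zeta'))\le3\delta$.*

*(b) If $0\preceq R\preceq I$, and numbers $r_j\ge1$ satisfy $\|B_j\|_R\le(p_j+1/C)r_j$ for all $j$, then*
$$\tfrac12\ln\det(I+\Sigma^{-1}R)\le\sum_j\ln r_j+C\ln(6/\delta).$$

*Proof.* **Step 1: centroids and spanning trees.** For now, take any $\Sigma$ in the stated range, and let $\varrho$ be the density of $g+\zeta$. By genericity, every two cells $i,j$ of $\psi$ share a facet $F_{ij}$. Define
$$a_{ij}=\Big(\int_{F_{ij}}\varrho\Big)\frac{u_i-u_j}{\|u_i-u_j\|}=c_{ij}(u_i-u_j).$$
The weights $c_{ij}=c_{ji}$ are positive and continuous in $\Sigma$. Also $\|a_{ij}\|\le1$, because every one-dimensional marginal of $\varrho$ has variance at least one. We write $a_e$ for the vector of an unordered pair $e$, with either sign.

Since $\mathbb E[g\mid g+\zeta=z]=(I+\Sigma)^{-1}z=-\nabla\ln\varrho(z)$, the divergence theorem gives
$$B_j=\sum_{i\ne j}a_{ji}.\tag{1}$$
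Let $B$ and $u$ be the square matrices with rows $B_1,\dots,B_n$ and $u_1,\dots,u_n$. Then (1) says $B=Lu$, where $L$ is the Laplacian with weights $c_e$ and with its last row and column deleted.

For a set $T$ of $n$ pairs, $|\det(a_e)_{e\in T}|$ equals $|\det u|\prod_{e\in T}c_e$ if $T$ is a spanning tree, and zero otherwise. The matrix-tree theorem therefore yields
$$|\det B|=\sum_T|\det(a_e)_{e\in T}|.\tag{2}$$

**Step 2: the largest harmless noise.** We use the position of Lewis (1978), as in Ball (1991). Over positive definite $\Theta$, maximize
$$\ln\det\Theta-\frac n\delta\sum_e\|\Theta a_e\|.$$
This function is strictly concave. Because the $a_e$ span $\mathbb R^n$, it tends to $-\infty$ at the boundary and at infinity, locally uniformly in $(a_e)$. The maximizer is thus unique and continuous in $(a_e)$. Stationarity with respect to $\Lambda=\Theta^2$ gives
$$\sum_e\frac{(\Theta a_e)(\Theta a_e)^\top}{\|\Theta a_e\|}=\frac\delta nI.$$
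Taking traces, $\sum_e\|a_e\|_\Lambda=\delta$. Taking determinants, and using Cauchy–Binet, Hadamard's inequality and (2),
$$\Big(\frac\delta n\Big)^n=\sum_T\frac{\det(\Theta a_e)_{e\in T}^2}{\prod_{e\in T}\|\Theta a_e\|}\le\sum_T|\det(\Theta a_e)_{e\in T}|=(\det\Lambda)^{1/2}|\det B|.\tag{3}$$

**Step 3: a fixed point.** The matrix $\Lambda$ depends on $\Sigma$. The map $\Sigma\mapsto(I+\Lambda^{-1})^{-1}+C^{-6}I$ is continuous and sends the compact convex set $\{C^{-6}I\preceq\Sigma\preceq2I\}$ into itself. Take $\Sigma$ to be a fixed point, by Brouwer's theorem. Then
$$\Sigma\preceq\Lambda+C^{-6}I,\qquad\Sigma^{-1}\preceq I+\Lambda^{-1}.\tag{4}$$

**Step 4: part (a).** The path $z(t)=g+\zeta\cos t+\zeta'\sin t$, for $0\le t\le\pi/2$, is stationary with density $\varrho$. Its velocity is $\mathcal N(0,\Sigma)$ and is independent of its position. If the endpoint labels differ, the path meets a facet. By (F2) and (4), this has probability at most
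$$\sqrt{\pi/2}\sum_e\|a_e\|_\Sigma\le\sqrt{\pi/2}\,(\delta+C^2\cdot C^{-3})\le3\delta.$$

**Step 5: part (b).** By (1), $\sum_j\|B_j\|_\Lambda\le2\delta\le2$. Hadamard's inequality and the AM–GM inequality give
$$|\det B|\det(\Lambda+R)^{1/2}\le\prod_{j\le n}\|B_j\|_{\Lambda+R}\le\prod_{j\le n}r_j\Big(\|B_j\|_\Lambda+p_j+\frac1C\Big)\le\Big(\frac4n\Big)^n\prod_jr_j.$$
Dividing by (3), $\det(I+\Lambda^{-1}R)^{1/2}\le(4/\delta)^n\prod_jr_j$. Finally, (4) and $R\preceq I$ imply
$$I+R^{1/2}\Sigma^{-1}R^{1/2}\preceq2(I+R^{1/2}\Lambda^{-1}R^{1/2}).$$
The claim follows because $4\sqrt2<6$. ∎

### A.4 Proof of Proposition 4.3

Write $h(x)=\psi(Ux)$, where the $n$ rows of $U$ are an orthonormal basis of $\mathrm{span}\{w_j-w_C\}$. Apply Lemma A.1 with $\delta=1/\ln\ln C$. As in PAC-Bayesian margin bounds (Langford & Shawe-Taylor, 2002), we perturb the weights. Set
$$V=U+\Sigma^{1/2}\Xi/\sqrt d,$$
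where $\Xi$ has i.i.d. standard Gaussian entries. For fixed $x$, we have $Vx\sim\mathcal N(Ux,\Sigma\|x\|^2/d)$.

**Rounding.** The classifier $\psi$ is determined by the signs of the comparisons
$$\frac{\langle u_i-u_j,z\rangle+b_i-b_j}{\|u_i-u_j\|}.$$
Clip each constant term to $[-d,d]$, and round all coefficients toward zero to multiples of $d^{-10}$. Let $\tilde\psi(z)$ be the label that strictly wins all its rounded comparisons, or $1$ if there is none.

The rounded coefficients are determined by the signs of $d^{O(1)}$ polynomials of degree at most two in the at most $C^2$ parameters $(u_j,b_j)$. By (F3), there are $d^{O(C^2)}$ possible $\tilde\psi$. This is $e^{O(dC)}$, because $d\ge C\ln C$.

Fix a typical $x$. Then $\mathbb E\|Vx\|^2\le6d$, so $\|Vx\|<d$ except with probability $6/d$. On that event, clipped comparisons keep their signs, and rounding moves each other comparison by at most $d^{-8}$. Each comparison is Gaussian with variance at least $C^{-6}/2$. A union bound gives
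$$\Pr(\tilde\psi(Vx)\ne\psi(Vx))\le6/d+C^5d^{-8}\le7/d.\tag{5}$$
Let $\rho$ be the law of $\tilde h(x)=\tilde\psi(Vx)$.

**Properties 2 and 3.** Let $V'$ be an independent copy of $V$. The total variation distance between $\mathcal N(0,t\Sigma)$ and $\mathcal N(0,\Sigma)$ is $O(\sqrt n\,|t-1|)$. Hence, for Gaussian $x$,
$$d_{TV}\big((x,Vx,V'x),\,(x,Ux+\zeta,Ux+\zeta')\big)=O(\sqrt{C/d})=o(1).\tag{6}$$
Property 2 follows from (5), (6) and Lemma A.1(a).

For fixed typical $x$, put $P_j=\Pr(\psi(Vx)=j)$. If $j\ne h(x)$, the comparison of $j$ against $h(x)$ is a nondegenerate Gaussian with nonpositive mean, so $P_j\le1/2$. Therefore
$$\Pr(\psi(Vx)\ne\psi(V'x))=\sum_jP_j(1-P_j)\ge\tfrac12(1-P_{h(x)}).$$
With (5), this proves property 3.

**Property 4.** In the standard Gaussian space of $(x,\Sigma^{-1/2}\zeta)$, consider the convex sets $K_j=\{\psi(Ux+\zeta)=j\}$ and $K_j^*=\{h^*(x)=j\}$. Their measures are $p_j$ and $1/C$. Define
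$$G=\{j:\Pr(K_j\cap K_j^*)\ge\delta\max(p_j,1/C)\}.$$
Then $\sum_{j\notin G}\Pr(K_j\cap K_j^*)\le2\delta$. With (5) and (6), this proves property 4.

**Property 1.** Fix a $C$-dimensional subspace $\mathcal V\subseteq\mathbb R^d$ containing the class centroids of $h^*$. Let $\Pi$ project onto $\mathcal V^\perp$, and put $R=U\Pi U^\top\preceq I$. The $x$-component of $m(K_j)$ is $U^\top B_j/p_j$.

- For $j\in G$, both $m(K_j)$ and $m(K_j^*)$ lie within $\delta^{-1/2}$ of $m(K_j\cap K_j^*)$, by (F1). Hence $\|B_j\|_R=\|\Pi U^\top B_j\|\le2p_j\delta^{-1/2}$.
- For every $j$, (F1) gives $\|B_j\|_R\le p_j\sqrt{2\ln(1/p_j)}\le(p_j+1/C)\sqrt{2\ln C}$.

Apply Lemma A.1(b) with $r_j=2\delta^{-1/2}$ on $G$ and $r_j=\sqrt{2\ln C}$ elsewhere. It gives
$$\frac d2\ln\det(I+\Sigma^{-1}R)\le\Big(1-\frac{|G|}C\Big)H+O(dC\ln\ln\ln C).\tag{7}$$

We now define $\pi$, using an orthonormal basis whose first $C$ vectors span $\mathcal V$. Draw $\tilde\psi$ uniformly from all possible roundings. Draw $S$ uniformly from the positive definite matrices with entries in $d^{-10}\mathbb Z\cap[-4,4]$. Draw the columns of $V$ independently, the first $C$ from $\mathcal N(0,I/d)$ and the others from $\mathcal N(0,S/d)$. Output $\tilde\psi(Vx)$. This prior does not depend on $h$.

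Rounding $R+\Sigma+\frac12C^{-6}I$ gives an available $S$ with $R+\Sigma\preceq S\preceq2(R+\Sigma)$. Selecting this $S$ and the right $\tilde\psi$ costs $O(dC)$ nats. By the Gaussian formula for KL divergence, the first $C$ columns cost at most
$$\tfrac12\big(C\operatorname{tr}\Sigma+dn-C\ln\det\Sigma\big)=O(dC+C^2\ln C)=O(dC).$$
The remaining columns cost at most
$$\frac d2\operatorname{tr}\big(S^{-1}(\Sigma+R)\big)+\frac d2\ln\det(\Sigma^{-1}S)\le\frac d2\ln\det(I+\Sigma^{-1}R)+O(dC).$$
With (7), this proves property 1. ∎

### A.5 Above the threshold: Theorems 5.1(b) and 5.2

Let $N\ge(1+\varepsilon)N^*$ and use the prior of Proposition 4.3. In the null model, construct it from an arbitrary balanced $h^*$.

**Compression preserves the training predictions.** Let $\eta=o(1)$ be a positive bound in property 2. Apply (F5) to pairs of classifiers, with prior $\pi^{\otimes2}$ and $\xi=\ln(1/\eta)\mathbb 1\{\tilde h(x)\ne\tilde h'(x)\}$. For $\rho^{\otimes2}$, the right-hand side is at most $\ln2+O(H/N)=O(1)$. The empirical disagreement of $\tilde h$ and $\tilde h'$ is thus $O(1/\ln(1/\eta))=o(1)$.

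W.h.p., all but $o(N)$ inputs are typical. Property 3 then gives, simultaneously for all generic $h$,
$$\mathbb E_\rho\,\hat v(\tilde h)\le\hat v(h)+o(1).\tag{8}$$

Put $\beta_0=\ln(1/\gamma)/(1+\varepsilon)$, so that $H/N\le\beta_0$. Choose a constant $\lambda$ large enough that
$$\beta:=-\ln\big(\gamma+(1-\gamma)e^{-\lambda}\big)>\beta_0.$$

**Proof of Theorem 5.1(b).** In the null model, $\xi=\beta-\lambda\mathbb 1\{\tilde h(x)\notin s\}$ has $\mathbb Ee^\xi=1$. Then (F5), (8) and property 1 give $\beta-\lambda\hat v(h)\le\beta_0+o(1)$. So $\hat v(h)\ge(\beta-\beta_0)/\lambda-o(1)$. ∎

**Proof of Theorem 5.2.** For each $G\subseteq[C]$, define
$$\xi_G=\beta\,\mathbb 1\{y\notin G\}-\lambda\,\mathbb 1\{\tilde h(x)\notin s\}.$$
Given $x$, the mean of $e^{-\lambda\mathbb 1\{\tilde h(x)\notin s\}}$ equals $1$ if $\tilde h(x)=y$. Otherwise it is at most $e^{-\beta}$, by the ambiguity condition. Hence
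$$\mathbb Ee^{\xi_G}\le1+e^\beta\Pr(\tilde h(x)=y,\ y\notin G)-(1-e^{-\beta})\Pr(\tilde h(x)\ne y,\ y\in G).$$

W.h.p., (F5) holds for all $2^C$ of these functions. The class counts $N_j$ satisfy $\mathbb E\sum_j|N_j/N-1/C|\le\sqrt{C/N}$. So w.h.p., for every $G$, the fraction of examples with $y_i\notin G$ is $1-|G|/C+o(1)$.

Now take the $G$ and $\rho$ associated with $h$. Put $\alpha=1-|G|/C$ and $\omega=\Pr(\tilde h(x)\ne y,\ y\in G)$. By (F5), (8), and properties 1 and 4,
$$\beta\alpha-\lambda\hat v(h)\le-(1-e^{-\beta})\omega+\beta_0\alpha+o(1).$$
Properties 2 and 3 give $\Pr(\tilde h(x)\ne h(x))=o(1)$. Therefore
$$\Pr(h(x)\ne y)\le\alpha+\omega+o(1)\le\frac{\lambda\,\hat v(h)}{\min(\beta-\beta_0,\,1-e^{-\beta})}+o(1).$$
Lemma 4.1 finishes the proof. ∎

### A.6 Below the threshold: Theorems 5.3 and 5.1(a)

Both claims are monotone in $N$, so take $N=\lfloor(1-\varepsilon)N^*\rfloor$. Let $\mu$ be the uniform law on frames. Let $\mathbb P$ and $\mathbb Q$ be the planted and null laws of $\mathcal D$. Then
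$$Z:=\frac{d\mathbb P}{d\mathbb Q}=\int L_{W'}\,d\mu(W'),\qquad L_{W'}=\prod_i\frac{\mathbb 1\{h_{W'}(x_i)\in s_i\}}\gamma.$$
Put $r=\ln\ln C/\sqrt{\ln C}$, $\theta=(\ln C)^{-4}$, and $J(W,W')=\{j:\|w_j-w_j'\|\le r\}$.

**Distant rows rarely agree.** Choose $t$ with $\Pr(\mathcal N(0,1)\ge t)=\ln C/C$. For large $C$, $t^2\ge\ln C$. Under either frame, the largest logit is below $t$ with probability at most $1/C$.

For $j\notin J(W,W')$, the average of the two $j$-th logits has variance at most $1-r^2/4$. The function $e^{t^2/2}\Pr(\mathcal N(0,1)\ge t)$ is decreasing, so both logits exceed $t$ with probability at most $(\ln C/C)e^{-t^2r^2/8}$. Thus, for large $C$,
$$\Pr_x\big(h_W(x)=h_{W'}(x)\notin J(W,W')\big)\le\frac2C+\ln C\cdot e^{-(\ln\ln C)^2/8}\le\theta.\tag{9}$$

**Close rows are rare.** Given earlier rows, each row of $W'$ is uniform on a sphere of dimension at least $d-C$. A ball of radius $r$ contains at most a fraction $r^{d-C}$ of that sphere. So for each $J\subseteq[C]$,
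$$\mu\{W':J(W,W')=J\}\le r^{(d-C)|J|}=e^{-(1-o(1))H|J|/C}.\tag{10}$$

**A conditional moment.** Let $\mathcal E$ be the event that every class count satisfies $N_j\le(1+\varepsilon/2)N/C$. It holds w.h.p. by the Chernoff bound, since $N/C\ge C$. With $q_j=\Pr_x(h_{W'}(x)=j\mid h_W(x)=j)$,
$$\mathbb E[L_{W'}\mid W,y_1,\dots,y_N]=\prod_j\big(1+q_j(1/\gamma-1)\big)^{N_j}.$$
On $\mathcal E$, each factor is at most $\gamma^{-N_j}\le e^{(1-\varepsilon/2)H/C}$. By (9), the product of the factors with $j\notin J(W,W')$ is at most $e^{2N\theta/\gamma}$.

Let $Z_J$ be the part of the integral $Z$ where $J(W,W')=J$. By (10), on $\mathcal E$,
$$\mathbb E[Z_J\mid W,y_1,\dots,y_N]\le\exp\Big(O(\theta H)-\frac\varepsilon3\cdot\frac{|J|}CH\Big).\tag{11}$$
Note that $C=o(\theta H)$.

**Proof of Theorem 5.3.** The sum of (11) over all $J$ with $|J|\ge\sqrt\theta\,C$ is at most $e^{-2C}$. Also $\mathbb P(Z\le e^{-C})\le e^{-C}$. A posterior sample $W'$ has law $L_{W'}\,d\mu/Z$, so
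$$\Pr\big(|J(W,W')|\ge\sqrt\theta\,C\big)\le\Pr(\mathcal E^c)+2e^{-C}=o(1).$$
With (9), this gives $\Pr(h_W(x)=h_{W'}(x))=o(1)$ for a fresh $x$.

Let $\eta_j=\Pr(h_W(x)=j\mid\mathcal D,x)$. Every learner has accuracy at most
$$\mathbb E\max_j\eta_j\le\Big(\mathbb E\sum_j\eta_j^2\Big)^{1/2}=\Pr(h_W(x)=h_{W'}(x))^{1/2}=o(1).\qquad∎$$

**Proof of Theorem 5.1(a).** We first satisfy almost all clauses, using the concentration trick of Frieze (1990). Summing (11) over all $J$ shows that $Z\le e^{O(\theta H)}$ with $\mathbb P$-probability at least $1/2$. Hence
$$\mathbb Q(Z>0)=\mathbb E_{\mathbb P}[1/Z]\ge e^{-O(\theta H)}.$$
Let $\nu$ be the smallest number of clauses violated by a frame. It is zero when $Z>0$, and changing one example changes it by at most one. McDiarmid's inequality gives $\mathbb Q(\nu=0)\le\exp(-2(\mathbb E_{\mathbb Q}\nu)^2/N)$. So $\mathbb E_{\mathbb Q}\nu=O(\sqrt\theta H)$, and a second application gives $\nu=O(H/\ln^2C)$ w.h.p.

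To repair the remaining clauses, we hold some labels in reserve. Apply the preceding argument to the first $C'=\lfloor(1-\varepsilon/2)C\rfloor$ labels only. This is valid because $N$ is at most $1-\varepsilon/3$ times the threshold for $C'$ labels. We obtain a classifier on these labels with $O(H/\ln^2C)$ violations. It is independent of which reserved labels are candidates.

Since $d\le e^{\sqrt C}$, w.h.p. every example has a reserved candidate. Assign each violated example to a uniformly random one. The load of a reserved label is binomial with mean $O(H/(C\ln^2C))=o(d/\ln C)$. Since $\ln(N/d)\le2\ln C$ and $d/\ln C\ge C$, the Chernoff bound shows that w.h.p. all loads are at most $c_1d/\ln(N/d)$.

By (F4), each reserved label has an affine function that is positive on its assigned examples and negative on all other examples. Use a large multiple of this function as its logit. Every assigned example now receives its reserved candidate, and no other training prediction changes. ∎

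### A.7 Proof of Theorem 5.5

**(a)** As in Dudeja & Hsu (2021), we show that each query has nearly the same value for almost all $W$. We may take $M=dC^2/\ln^7C$.

Let $Q$ be the null law of one example, and let $\chi_j=(\mathbb 1\{j\in s\}-\gamma)/\gamma$. Given $W$, the planted law has density $1+\sum_j\mathbb 1\{h_W(x)=j\}\chi_j$ with respect to $Q$. Its average over $W$ is $|s|/(\gamma C)$.

Fix a query $\phi$ with mean $p_W$, and let $\bar p=\mathbb E_Wp_W$. Replacing $\phi$ by $1-\phi$ if necessary, assume $\bar p\le1/2$. Put $\phi_j(x)=\mathbb E_Q[\phi\chi_j\mid x]$. The $\chi_j$ are orthogonal under $Q$, so Bessel's inequality gives
$$\sigma^2:=\sum_j\|\phi_j\|_2^2\le\frac{\mathbb E_Q\phi}\gamma\le\frac{2\bar p+Q(|s|<\gamma C/2)}\gamma=O\Big(\bar p+\frac1M\Big).$$

Let $Y_{jk}$ be the degree-$k$ Hermite tensor of $\phi_j$. Let $T_{jk}$ be that of $\mathbb 1\{\arg\max_lz_l=j\}$ on $\mathbb R^C$. Both are normalized so that Parseval's identity holds. Then
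$$p_W-\bar p=\sum_{k\ge1}F_k(W),\qquad F_k(W)=\sum_j\langle Y_{jk},(W^\top)^{\otimes k}T_{jk}\rangle.$$
Each $F_k$ has mean zero, because $h_W(x)$ is uniform for fixed $x\ne0$. By (F6) with $\tau=1/\ln C$,
$$\sum_j\|T_{jk}\|^2\le e^2(\ln C)^k/C.\tag{12}$$

*Degrees $k\le4$.* View $T_{jk}$ as a $C\times C^{k-1}$ matrix and let $A_k=\sum_jT_{jk}T_{jk}^\top$. This matrix commutes with coordinate permutations. It annihilates the all-ones vector, because the argmax is invariant under shifts in that direction. Hence
$$\|A_k\|_{op}=\frac{\operatorname{tr}A_k}{C-1}=O\Big(\frac{\ln^4C}{C^2}\Big).$$
On the convex set $\{\|W\|_{op}\le1\}$, the derivative of $F_k$ in a direction $\Delta$ is at most
$$k\sum_j\|Y_{jk}\|\,\|\Delta^\top T_{jk}\|_F\le k\sigma\|A_k\|_{op}^{1/2}\|\Delta\|_F.$$
By (F6), $|F_k|=O(\sigma\ln^3C/(C\sqrt d))$ except with probability $e^{-\Omega(\ln^2C)}$.

*Degrees $k\ge5$.* Let $\Psi_W=((W^\top)^{\otimes k}T_{jk})_{j,\,k\ge5}$, a vector of norm at most one. For independent frames, (F6) and a net argument give $\|W'W^\top\|_{op}=O(\sqrt{C/d})$ except with probability $e^{-C}$. On that event, (12) and $d\ge C^3$ imply
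$$\langle\Psi_W,\Psi_{W'}\rangle=O\big((C/d)^{5/2}\ln^5C/C\big)=o\big(1/(dC^2)\big).$$
Suppose $\sum_{k\ge5}F_k>\sigma/(C\sqrt d)$ on a set $\mathcal A$ of frames of measure at least $e^{-\ln^2C}$. Cauchy–Schwarz would give
$$\frac1{dC^2}\le\big\|\mathbb E[\Psi_W\mid\mathcal A]\big\|^2\le o\Big(\frac1{dC^2}\Big)+e^{-C+2\ln^2C},$$
which is false for large $C$. The lower tail is identical.

Thus $|p_W-\bar p|=o(\sqrt{\bar p/M}+1/M)$ except with probability $e^{-\Omega(\ln^2C)}$. On this event $\bar p$ is a legal answer. Indeed, if $\bar p\le1/M$, the error is $o(1/M)$. Otherwise $p_W=(1+o(1))\bar p$, and the error is $o(\sqrt{p_W(1-p_W)/M})$.

Fix the algorithm's randomness and answer every query with its $\bar p$. The queries and the output are then independent of $W$, so the output has expected accuracy $1/C$. By a union bound, all these answers are legal with probability $1-o(1)$.

**(b)** Let $m\sim\sqrt{2\ln C}$ be the expected maximum of $C$ standard Gaussians, and let $\bar w$ be the average row of $W$. By symmetry,
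$$\mathbb E[\hat w_j\mid W]=\frac{(1-\gamma)m}{C-1}(w_j-\bar w).$$
The summands of $\hat w_j$ are sub-Gaussian vectors, so w.h.p. every $\hat w_j$ is within $O(\sqrt{d/N})$ of its mean.

Rescale by $(C-1)/((1-\gamma)m)$ and ignore the common shift $\bar w$. On a fresh $x$, w.h.p. every logit is then correct to within $O(C\sqrt{d/N})=O(1/\ln C)$. The gap between the two largest of $C$ Gaussians, multiplied by $\sqrt{2\ln C}$, converges to an exponential variable. The prediction is therefore correct with probability $1-o(1)$. ∎
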